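# Learning General Halfspaces with Adversarial Label Noise from One Smooth Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Known efficient learners for halfspaces achieve error near the adversarial noise rate $\epsilon$ by assuming that the examples are well behaved in every direction. We show that one direction is enough. Suppose that the examples are perturbed by Gaussian noise of unknown covariance, possibly of rank one, and that the target's affine score has sub-exponential tails at scale $R$ times the standard deviation of its perturbation. Nothing else is assumed about the examples. A reweighted Perceptron then uses $\widetilde O(d/\epsilon^2)$ samples and polynomial time, and returns a halfspace with error $R\,\epsilon\,2^{O(\sqrt{\log(1/\epsilon)})}$. Previous techniques give about $\sqrt{R\epsilon}$. We also prove that each of the factors $R$ and $2^{\Omega(\sqrt{\log(1/\epsilon)})}$ is necessary for efficient statistical query algorithms whose tolerance corresponds to $d^{2-\Omega(1)}$ samples.

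## 1. Introduction

How much must be assumed about the examples before halfspaces can be learned efficiently from adversarially corrupted labels? We first recall what is known, and then state our results.

### 1.1. Background and Motivation

A general halfspace is a function $\mathrm{sign}(\mathbf w^*\cdot\mathbf x+t^*)$ on $\mathbb R^d$. Suppose that one such function agrees with the labels except with probability $\epsilon$. If the examples are arbitrary, then finding any hypothesis with error $O(\epsilon)$ is intractable under an average-case complexity assumption (Daniely, 2016).

Positive results therefore restrict the marginal. Awasthi et al. (2017) obtained error $O(\epsilon)$ for homogeneous halfspaces under isotropic log-concave marginals, and Diakonikolas et al. (2018) did so for general halfspaces under the Gaussian. Our starting point is the work of Diakonikolas, Kontonis, Tzamos and Zarifis (2022). They showed that online gradient descent on a sequence of non-convex losses attains the Gaussian guarantee with $\widetilde O(d/\epsilon^2)$ samples. Recent work handles general halfspaces under all log-concave marginals (Diakonikolas et al., 2026; Zheng, 2026).

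**All Directions vs One Direction** These assumptions constrain every projection of the data. They exclude data in which a few features are continuous measurements and the others are categorical, heavy-tailed or strongly dependent. The classical theory of binary choice asks for much less: its main distributional requirement is *one* continuously distributed regressor with a nonzero coefficient (Manski, 1985). The following is a quantitative model of this kind.

**Definition 1.1** (Smoothed Instance)**.** Let $\epsilon\in(0,1/2)$ and $R\ge1$. A distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$ is an *$(\epsilon,R)$-smoothed instance* if $\mathbf x=\mathbf x^0+\mathbf g$, where $\mathbf g\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ is independent of the random vector $\mathbf x^0$, and there are $\mathbf w^*,t^*$ with $\sigma^2:=\mathbf w^{*\top}\boldsymbol\Sigma\mathbf w^*>0$ such that

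- (a) $\Pr[\mathrm{sign}(\mathbf w^*\cdot\mathbf x+t^*)\ne y]\le\epsilon$;
- (b) $\Pr[|\mathbf w^*\cdot\mathbf x^0+t^*|>uR\sigma]\le2e^{-u}$ for all $u\ge1$.

The learner knows only $\epsilon$ and $R$. The matrix $\boldsymbol\Sigma$ may have rank one. Condition (b) concerns a single projection, and the other projections need not have any finite moment. Some such condition is needed, since an infinitesimal perturbation gives back the distribution-free problem.

**Motivation** In this model, the soft-margin analysis of convex losses (Frei et al., 2021) yields error $\widetilde O(\sqrt{R\epsilon})$, and we know of no better previous bound in polynomial time. Localization is the usual way to remove the square root. Its analysis, however, uses tail bounds in the direction of the current parameter error, and the adversary influences that direction.

*Can a simple iterative method achieve nearly linear error when the data are regular in only one unknown direction?*

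### 1.2. Our Results and Techniques

We show that it can. Theorem 4.1 is a more general statement that does not require Gaussian perturbations.

**Theorem 1.2** (Learning from One Smooth Direction)**.** *There is an algorithm that draws $\widetilde O((d/\epsilon^2)\log(1/\delta))$ samples from any $(\epsilon,R)$-smoothed instance, performs $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ real operations, and with probability at least $1-\delta$ returns a halfspace with error at most*
$$R\,\epsilon\cdot2^{O(\sqrt{\log(1/\epsilon)})}=R\,\epsilon^{1-o(1)}.$$

The theorem covers, for example, mixtures of arbitrarily many Gaussians with a common unknown covariance, as long as the means satisfy (b). When the perturbation is along a known direction, the examples need not be i.i.d.: Theorem 4.2 gives an online mistake bound against adaptively chosen points and labels.

**Discussion** Let $s$ and $m$ be the scores that the target and the current hypothesis assign to an example. Consider a Perceptron step that gives each mistake a weight $K(m)$. Its correlation with the target is the total of $|s|K(m)$ over the disagreement region, minus a similar total over the corrupted examples. The dangerous corruptions have small $|m|$ and large $|s|$. Diakonikolas et al. (2022) control them by a Gaussian decoupling inequality, which has no analogue here.

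We charge these examples to other examples. Start at a dangerous point and move along the smooth direction, across the current hyperplane. We find a long stretch on which the two classifiers disagree and $|s|$ is still large. Now take $K(m)\propto|m|^{\beta-1}$ for a small $\beta>0$. A stretch of length $r$ that starts at the hyperplane has total weight proportional to $r^\beta$. If $Q^\beta$ is a large constant, this pays for *every* label within distance $r/Q$ of the hyperplane. Corruptions farther away are amplified by a factor $O(Q)$, and the signal at error level $\epsilon$ is attenuated by $\epsilon^\beta$. Balancing $Q=2^{O(1/\beta)}$ against $\epsilon^{-\beta}$ gives our bound.

The smooth direction appears only in this analysis. The algorithm needs just one scale $\tau$, which it reads off the margins of its own mistakes.

**Theorem 1.3** (Separation Oracle; informal version of Theorem 3.2)**.** *On an $(\epsilon,R)$-smoothed instance, suppose that a halfspace has error above the bound of Theorem 1.2. Then its Perceptron direction, with weights $\min\{1,(\tau/|m|)^{1-\beta}\}$, separates it from the target.*

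For Gaussian marginals our bound is weaker than the known $O(\epsilon)$. In the present generality, the extra factor reflects a real barrier for statistical query (SQ) algorithms.

**Theorem 1.4** (SQ Lower Bounds)**.** *There is a universal $c_1>0$ with the following property. Let $\epsilon$ be sufficiently small, $1\le R\le1/\epsilon$ and $c\in(0,1/3)$, and let $d$ be sufficiently large in terms of $\epsilon,R,c$. No SQ algorithm, proper or not, that makes at most $2^{d^c}$ queries of tolerance $d^{-1+3c}$ can guarantee with probability $1/2$ an error below*

- *(i) $\epsilon\exp\big(\tfrac15\sqrt{\ln(1/\epsilon)}\big)$ on $(\epsilon,1)$-smoothed instances;*
- *(ii) $c_1R\epsilon$ on $(\epsilon,R)$-smoothed instances;*
- *(iii) $c_1\sqrt\epsilon$ on the variant of $(\epsilon,1)$-smoothed instances in which a one-coordinate $\mathcal N(0,1)$ perturbation is replaced by one with density at most $1/2$.*

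*This holds even if the direction and the law of the perturbation are known.*

This tolerance corresponds to $d^{2-6c}$ samples, whereas Theorem 1.2 uses nearly linearly many. Part (iii) shows that anti-concentration cannot replace smoothness for such algorithms. We leave open whether a larger polynomial number of samples permits a constant-factor approximation in polynomial time when $R=O(1)$.

### 1.3. Related Work

Diakonikolas et al. (2020) obtain error $O(\epsilon)$ for homogeneous halfspaces under density bounds on all two-dimensional projections. For general halfspaces under log-concave marginals, Diakonikolas et al. (2026) obtain $\widetilde O(\epsilon)$ in polynomial time, and Zheng (2026) obtains $O(\epsilon)$ with a proper learner. None of these results applies to Definition 1.1.

Blum & Dunagan (2002) gave a smoothed analysis of the noiseless Perceptron. Chandrasekaran et al. (2024a) compete with a smoothed optimum up to additive error, at a cost exponential in the inverse smoothing parameter; see Diakonikolas & Kane (2026) for lower bounds. Block & Simchowitz (2022) analyze the online Perceptron with corrupted labels under anti-concentration in every direction. A single randomized coordinate also underlies special-regressor estimators (Lewbel, 2000) and dithered one-bit sensing (Dirksen & Mendelson, 2021). In those works the coordinate is known and the others satisfy moment conditions.

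Several ingredients of our proofs are borrowed.

- Running online gradient descent on changing non-convex losses follows Diakonikolas et al. (2022).
- Inverse-margin weights have been used for Massart noise (Chen et al., 2020; Chandrasekaran et al., 2024b; Diakonikolas & Zarifis, 2024).
- The convergence argument is that of Novikoff (1962).
- Definition 2.1 has the form of approximate differential privacy (Dwork et al., 2006).
- Lemma 5.1 is the standard hidden-direction argument (Feldman et al., 2017; Diakonikolas et al., 2017).

The new ingredients are the charging argument with a fractional exponent, the choice of scale, and the hard instances.

## 2. Preliminaries

For an affine function $\ell(\mathbf x)=\mathbf w\cdot\mathbf x+t$, its *slope along* $\mathbf v$ is $\mathbf w\cdot\mathbf v$. We write $\mathrm{err}(\ell)=\Pr[y\ell(\mathbf x)\le0]$, which is at least the error of $\mathrm{sign}(\ell)$. A *double slab* is a set $\{\mathbf x:\ell_1(\mathbf x)\in I_1,\ \ell_2(\mathbf x)\in I_2\}$, where $\ell_1,\ell_2$ are affine and $I_1,I_2$ are intervals, possibly unbounded. An SQ algorithm (Kearns, 1998) submits functions $\psi(\mathbf x,y)\in[-1,1]$ and receives $\mathbf E[\psi]$ up to an additive tolerance.

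**Definition 2.1** (Smooth Direction)**.** A distribution on $\mathbb R^d$ is *$(L,\zeta)$-smooth along* $\mathbf v$ if, for every double slab $A$ and every $|h|\le1$,
$$\Pr[\mathbf x\in A]\le L\Pr[\mathbf x\in A+h\mathbf v]+\zeta .$$

For instance, suppose that the conditional density of $\mathbf x_1$, given the other coordinates, varies by a factor at most $L$ on every unit interval. Then the distribution is $(L,0)$-smooth along $\pm\mathbf e_1$.

**Fact 2.2.** *Let $\mathbf x=\mathbf x^1+\xi\mathbf v_0$, where $\xi\sim\mathcal N(0,1)$ is independent of $\mathbf x^1$. For every $\lambda\ge1$, the law of $\mathbf x$ is $(5,2e^{-\lambda^2/2})$-smooth along $\mathbf v_0/\lambda$.*

*Proof.* Condition on $\mathbf x^1$. For $|\xi|\le\lambda$ and $|h|\le1$, the Gaussian density at $\xi$ is at most $e^{3/2}<5$ times the density at $\xi+h/\lambda$. Also $\Pr[|\xi|>\lambda]\le2e^{-\lambda^2/2}$. □

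**Fact 2.3** (Relative VC Bound; see Boucheron et al., 2005, Theorem 5.1)**.** *Consider a class of events of VC dimension $V\ge1$ and $n\ge2V$ samples. With probability at least $0.9$, every event $A$ in the class satisfies $\widehat\Pr[A]\le2\Pr[A]+\gamma$ and $\Pr[A]\le2\widehat\Pr[A]+\gamma$, where $\gamma=O(V\log(n)/n)$.*

## 3. Structural Result: A Separation Oracle

We work under the following assumption, which is weak enough to hold for empirical distributions.

**Assumption 3.1** (Parameters $L,\kappa\ge1$ and $0<\epsilon\le1/(80L)$)**.** There are a vector $\mathbf v$ and an affine function $\ell^*$ of slope $1$ along $\mathbf v$ such that

- (A1) the $\mathbf x$-marginal is $(L,\zeta)$-smooth along $\mathbf v$, with $\kappa\zeta\le\epsilon^2$;
- (A2) $\mathbf E[\ell^*(\mathbf x)^2\,\mathbb 1\{|\ell^*(\mathbf x)|>\kappa\}]\le\epsilon^2$;
- (A3) $\eta:=\mathbf E[\max\{1,|\ell^*(\mathbf x)|\}\,\mathbb 1\{y\ell^*(\mathbf x)<0\}]\le\epsilon$.

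Define
$$\beta=\sqrt{\frac{\ln(80L)}{\ln(1/\epsilon)}}\le1,\qquad Q=(80L)^{1/\beta},\qquad J=1+\log_2(1/\epsilon),\tag{1}$$
$$\Gamma(L,\epsilon)=1500\,LJQ\epsilon^{-\beta}=1500\,LJ\exp\Big(2\sqrt{\ln(80L)\ln(1/\epsilon)}\Big).$$
For $\tau>0$ let $K_\tau(m)=\min\{1,(\tau/|m|)^{1-\beta}\}$, with $K_\tau(0)=1$, and let $K_\infty\equiv1$.

Given an affine function $\ell$, call $\tau\in(0,\infty)$ *heavy* if
$$\Pr\big[y\ell(\mathbf x)\le0,\ \tau/2<|\ell(\mathbf x)|\le\tau\big]\ge\frac{\mathrm{err}(\ell)}{4J}.$$

**Theorem 3.2** (Separation Oracle)**.** *Under Assumption 3.1, let $\ell$ be affine with $\mathrm{err}(\ell)\ge\Gamma(L,\epsilon)\,\epsilon$. Let $\tau$ be any heavy scale, or $\tau=\infty$ if there is none. Then $p(\mathbf x,y)=yK_\tau(\ell(\mathbf x))\,\mathbb 1\{y\ell(\mathbf x)\le0\}$ satisfies*
$$\mathbf E[p\,\ell]\le0\qquad\text{and}\qquad\mathbf E[p\,\ell^*]\ge\epsilon^2.$$

The first inequality holds pointwise. We split the proof of the second into Lemma 3.3, which bounds the effect of the noise, and Lemma 3.4, which bounds the signal. Neither lemma uses (A3).

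Write $s=\ell^*(\mathbf x)$ and $m=\ell(\mathbf x)$. Let $a$ be the slope of $\ell$ along $\mathbf v$, and let $b=|a|$. By (A1), for all intervals $I,I'$ and all $|h|\le1$,
$$\Pr[s\in I,\ m\in I']\le L\Pr[s\in I+h,\ m\in I'+ah]+\zeta.\tag{2}$$
The pair $(-s,-m)$ satisfies the same inequality. Define the correlation and the signal by
$$F(\tau)=\mathbf E[ysK_\tau(m)\mathbb 1\{ym\le0\}],\qquad S(\tau)=\mathbf E[|s|K_\tau(m)\mathbb 1\{sm\le0\}].$$
Considering the cases $ys\ge0$ and $ys<0$ separately gives
$$F(\tau)\ge S(\tau)-2\,\mathbf E[|s|K_\tau(m)\mathbb 1\{ys<0\}].\tag{3}$$
In particular, $F(\infty)\ge S(\infty)-2\eta$.

**Lemma 3.3** (Charging Inequality)**.** *For every $\tau>0$,*
$$F(\tau)\ge\tfrac12S(\tau)-8QK_\tau(b)\,\eta-22\epsilon^2 .$$

*Proof.* If $b=0$, this follows from (3), so assume $b>0$. Write $K=K_\tau$ and $G(u)=\int_0^uK$. The function $K$ is even and is nonincreasing on $[0,\infty)$. For $u\ge0$ and $k\ge1$,
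$$K(u/k)\le k^{1-\beta}K(u),\qquad G(u/k)\le k^{-\beta}G(u),\qquad G(2u)\le2G(u).\tag{4}$$

We first treat $s>0$. Put $r_j=2^{-j}$, and partition $(0,\infty)$ into $I_0=(2,\infty)$ and $I_j=(2r_j,4r_j]$ for $j\ge1$. The dangerous examples are those counted by
$$\varphi_j(s,m)=s\,\mathbb 1\{s\in I_j,\ s\le\kappa\}\cdot K(m)\,\mathbb 1\{|m|\le br_j/Q\}.$$
We bound $\sum_j\mathbf E[\varphi_j]$ without looking at the labels.

Apply the layer-cake formula to each of the two factors. This writes $\varphi_j$ as a nonnegative mixture of indicators of rectangles, of total weight at most $H_j$, where $H_0=\kappa$ and $H_j=4r_j$ for $j\ge1$. So (2) gives
$$\mathbf E[\varphi_j(s,m)]\le L\,\mathbf E[\varphi_j(s-h,m-ah)]+H_j\zeta\qquad(|h|\le1).\tag{5}$$
Take $h=-\mathrm{sign}(a)u$, and average over $u\in[2r_j/Q,\,r_j]$ with probability density $bK(bu)/N_j$. By (4), the normalizing constant satisfies
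$$N_j=G(br_j)-G(2br_j/Q)\ge(Q^\beta-2)\,G(br_j/Q).$$

Suppose that $\varphi_j(s-h,m+bu)\ne0$. Then $|m+bu|\le br_j/Q\le bu/2$. Hence $m<0$ and $|m|\le\frac32bu$, so $K(bu)\le\frac32K(m)$. Moreover $s\in I_j'$, where $I_0'=(1,\infty)$ and $I_j'=(r_j,5r_j]$ for $j\ge1$, and therefore $s-h\le2s$. For fixed $(s,m)$, the average of $\varphi_j(s-h,m+bu)$ over $u$ is thus at most
$$\mathbb 1\{s\in I_j',\,m<0\}\cdot\frac{3sK(m)}{N_j}\int_{-br_j/Q}^{br_j/Q}K\ \le\ \frac{6\,sK(m)}{Q^\beta-2}\,\mathbb 1\{s\in I_j',\,m<0\}.$$
Each $s$ belongs to at most three of the sets $I_j'$. Also $18L/(Q^\beta-2)=18L/(80L-2)\le1/4$ and $\sum_jH_j\le5\kappa$. Summing (5) over $j$ gives
$$\sum_j\mathbf E[\varphi_j]\le\tfrac14\mathbf E[sK(m)\mathbb 1\{s>0>m\}]+5\kappa\zeta .$$

Any other point with $s\in I_j$ and $s\le\kappa$ has $|m|>br_j/Q$. By (4), it satisfies
$$sK(m)\le s\,(Q/r_j)K(b)\le4Q\max\{1,s\}K(b).$$
The same bounds apply to $(-s,-m)$. By (A2), the points with $|s|>\kappa$ contribute at most $\epsilon^2$. Altogether,
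$$\mathbf E[|s|K(m)\mathbb 1\{ys<0\}]\le\tfrac14S(\tau)+4QK(b)\eta+11\epsilon^2 .$$
Substituting into (3) proves the lemma. □

Next, let
$$\mu_\tau=\Pr[sm\le0,\ \tau/2<|m|\le\tau],\qquad\mu_\infty=\Pr[sm\le0,\ |m|\ge b].$$

**Lemma 3.4** (Disagreement Produces Signal)**.**

- *(i) If $b>0$ and $0<\rho\le1$, then $\Pr[|m|\le\rho b]\le L\rho+\zeta$.*
- *(ii) Let $\tau<\infty$ and $\rho=\min\{1,\tau/b\}$, with $\rho=1$ if $b=0$. Then $S(\tau)\ge\rho(\mu_\tau-2\zeta)/(3L)$.*
- *(iii) $S(\infty)\ge(\mu_\infty-2\zeta)/L$.*

*Proof.* For (i), average (2) over a uniform $h\in[-1,1]$. For each $m$, the event $|m-ah|\le\rho b$ has probability at most $\rho$ over $h$.

For (ii), shift the rectangle $\{s\ge0,\ -\tau\le m<-\tau/2\}$ by $h=\rho/2$. Since $|ah|\le\tau/2$, its image lies in $\{s\ge\rho/2,\ -3\tau/2\le m<0\}$. On this set $sm\le0$ and $|s|K_\tau(m)\ge\rho/3$. Treat the reflected rectangle in the same way. The two images are disjoint, and by (2) their total probability is at least $(\mu_\tau-2\zeta)/L$.

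For (iii), shifting $\{s\ge0,\ m\le-b\}$ by $h=1$ maps it into $\{s\ge1,\ m\le0\}$. Conclude as in (ii). □

*Proof of Theorem 3.2.* Let $e=\mathrm{err}(\ell)$. A mistake with $sm>0$ has $ys<0$, and $\Pr[ys<0]\le\eta\le\epsilon$.

Suppose first that $\tau$ is heavy. Then $\mu_\tau-2\zeta\ge e/(4J)-3\epsilon\ge e/(8J)$. Let $\rho$ be as in Lemma 3.4(ii). If $\rho<1$, then Lemma 3.4(i) gives $e/(4J)\le L\rho+\zeta$. So in all cases $\rho\ge\epsilon$, and $K_\tau(b)=\rho^{1-\beta}\le\rho\epsilon^{-\beta}$. Lemmas 3.3 and 3.4(ii) now give
$$F(\tau)\ge\rho\Big(\frac{e}{48LJ}-8Q\epsilon^{1-\beta}-22\epsilon\Big)\ge\rho\big(23Q\epsilon^{1-\beta}-22\epsilon\big)\ge\epsilon^2 .$$

Suppose now that no scale is heavy. If $b>0$, the bands $(\tau/2,\tau]$ with
$$\tau=2^{-j}b,\qquad0\le j\le\log_2(1/\epsilon),\tag{6}$$
cover $(\epsilon b,b]$. There are at most $J$ of them, so the mistakes with $|m|$ in these bands have probability at most $e/4$. By Lemma 3.4(i), $\Pr[|m|\le\epsilon b]\le(L+1)\epsilon\le e/4$. Thus $\mu_\infty\ge e/2-\epsilon$, which is also true when $b=0$. By (3) and Lemma 3.4(iii),
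$$F(\infty)\ge(e/2-3\epsilon)/L-2\epsilon\ge\epsilon^2 .\qquad\square$$

## 4. Learning Halfspaces via Online Gradient Descent

Algorithm 1 applies Theorem 3.2 to the empirical distribution. Its steps are gradient steps, in the empirical $L_2$ geometry, on the non-convex losses
$$\widehat{\mathcal L}_\tau(\ell)=\widehat{\mathbf E}\Big[\int_0^{\max\{0,\,-y\ell(\mathbf x)\}}K_\tau(u)\,du\Big],$$
where $\tau$ changes from round to round. At the kink, we count the example as a mistake.

> **Algorithm 1** Fractionally Reweighted Perceptron
>
> **Input:** examples $(\mathbf x^{(i)},y^{(i)})_{i\le n}$ and parameters $\beta,J,T$.
>
> 1. Set $\ell_0=0$.
> 2. For $k=0,\dots,T-1$:
>    - Let $\tau$ be an empirically heavy scale of $\ell_k$, or $\infty$ if there is none.
>    - Set $p_k(i)=y^{(i)}K_\tau(\ell_k(\mathbf x^{(i)}))\,\mathbb 1\{y^{(i)}\ell_k(\mathbf x^{(i)})\le0\}$.
>    - Let $f_k$ be a least-squares affine fit to the values $p_k(i)$.
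>    - Set $\ell_{k+1}=\ell_k+f_k$.
> 3. Return the iterate with the least empirical error.

If a heavy scale exists, then some value $|\ell_k(\mathbf x^{(i)})|$ is heavy, so $\tau$ can be found by sorting. The least-squares step removes any dependence on the norms of the examples.

**Theorem 4.1** (Online Gradient Descent Learner)**.** *Suppose that $\mathcal D$ satisfies Assumption 3.1 with $\epsilon\le1/(3200L)$. Run Algorithm 1 with $n=\widetilde O(L\kappa d/\epsilon^2)$ samples, $T=\lceil\kappa^2/\epsilon^4\rceil$, and the values of $\beta,J$ that (1) assigns to $(4L,10\epsilon)$. With probability at least $0.7$, its output satisfies*
$$\mathrm{err}(\ell)\le21\,\Gamma(4L,10\epsilon)\,\epsilon .$$

### 4.1. Proofs of Theorems 4.1 and 1.2

*Proof of Theorem 4.1.* Double slabs and the events $\{y\ell(\mathbf x)\le0\}$ form a class of VC dimension $O(d)$. Choose $n$ so that Fact 2.3 holds with $(2L+1)\kappa\gamma\le\epsilon^2$. For every double slab $A$ and $|h|\le1$,
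$$\widehat\Pr[A]\le4L\,\widehat\Pr[A+h\mathbf v]+(2L+1)\gamma+2\zeta .$$
By Markov's inequality, with probability at least $0.8$ the empirical versions of the expectations in (A2) and (A3) are at most $10\epsilon^2$ and $10\epsilon$. So, with probability at least $0.7$, the empirical distribution satisfies Assumption 3.1 with parameters $(4L,\kappa,10\epsilon)$.

Take inner products and norms in the empirical $L_2$ space. Then $\|\ell^*\|^2\le2\kappa^2$, and $f_k$ is the orthogonal projection of $p_k$ onto the affine functions. Suppose that $\ell_0,\dots,\ell_{T-1}$ all have empirical error at least $10\,\Gamma(4L,10\epsilon)\epsilon$. By Theorem 3.2,
$$\langle f_k,\ell^*\rangle\ge100\epsilon^2,\qquad\langle f_k,\ell_k\rangle\le0,\qquad\|f_k\|\le\|p_k\|\le1 .$$
Hence $\|\ell_T\|^2\le T$, and
$$100\epsilon^2T\le\langle\ell_T,\ell^*\rangle\le\kappa\sqrt{2T}.$$
This contradicts the choice of $T$. So the output has empirical error below $10\,\Gamma(4L,10\epsilon)\epsilon$, and Fact 2.3 bounds its true error. □

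*Proof of Theorem 1.2.* We may assume $R\le1/\epsilon$. Put $\xi=\mathbf w^*\cdot\mathbf g/\sigma$ and $\mathbf v_0=\boldsymbol\Sigma\mathbf w^*/\sigma$. Then $\xi$ is standard normal and independent of $\mathbf x-\xi\mathbf v_0$. For a large constant $C$, set
$$\lambda=C\sqrt{\ln(1/\epsilon)},\qquad\kappa=C\lambda R\ln(1/\epsilon),\qquad\ell^*(\mathbf x)=\lambda(\mathbf w^*\cdot\mathbf x+t^*)/\sigma .$$
The function $\ell^*$ has slope $1$ along $\mathbf v=\mathbf v_0/\lambda$, and Fact 2.2 gives (A1) with $L=5$. Definition 1.1(b) gives $\Pr[|\ell^*|>2u\lambda R]\le4e^{-u}$ for $u\ge2$, and integrating this tail gives (A2). Finally, $\eta\le\kappa\epsilon+\epsilon^2\le\epsilon':=2\kappa\epsilon$.

If $\epsilon'>1/16000$, the claimed bound is trivial. Otherwise, apply Theorem 4.1 with parameters $(5,\kappa,\epsilon')$. It uses $\widetilde O(d/\epsilon^2)$ samples and $O(1/\epsilon^4)$ iterations, and its error is $R\epsilon\,2^{O(\sqrt{\log(1/\epsilon)})}$. Repeat it $O(\log(2/\delta))$ times, and keep the output that does best on $O(\log(2/\delta)/\epsilon^2)$ fresh samples. By Hoeffding's inequality, this raises the success probability to $1-\delta$ and adds $O(\epsilon)$ to the error. □

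### 4.2. Adversarial Sequences

Fix a vector $\mathbf v_0$ known to the learner. In round $k$, an adversary who has seen the whole past chooses $\mathbf x_k^0$. The learner receives $\mathbf x_k=\mathbf x_k^0+\xi_k\mathbf v_0$, with a fresh $\xi_k\sim\mathcal N(0,1)$, and predicts a label. The adversary then chooses $y_k$.

**Theorem 4.2** (Mistake Bound)**.** *For every $\epsilon\le1/400$ there is an algorithm, using $O(d)$ operations per round, with the following guarantee. Fix $\ell^\circ(\mathbf x)=\mathbf w^\circ\cdot\mathbf x+t^\circ$ with $|\mathbf w^\circ\cdot\mathbf v_0|=1$ and $\|(\mathbf w^\circ,t^\circ)\|_2\le W$. Suppose that $|\ell^\circ(\mathbf x^0_k)|\le R$ and $\mathbf E\|(\mathbf x_k,1)\|_2^2\le X^2$ in every round, where $1\le R\le1/\epsilon$. If $\mathrm{sign}(\ell^\circ)$ makes $\mathrm{OPT}$ mistakes in expectation over $T$ rounds, then the algorithm's expected number of mistakes is at most*
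$$2^{O(\sqrt{\log(1/\epsilon)})}\Big(R\cdot\mathrm{OPT}+\epsilon T+WX\sqrt T/\epsilon\Big).$$

*Proof.* Take $L=5$, $\lambda=C\sqrt{\ln(1/\epsilon)}$, $\kappa=\lambda(R+\lambda)$ and $\ell^*=\lambda\ell^\circ$. Given the past and $\mathbf x_k^0$, the law of $\mathbf x_k$ satisfies (A1) and (A2) along $\pm\mathbf v_0/\lambda$.

The learner starts at $(\mathbf w,t)=\mathbf 0$ and predicts the sign of $m=\mathbf w\cdot\mathbf x_k+t$. It can compute $b=|\mathbf w\cdot\mathbf v_0|/\lambda$. When $y_km\le0$, it adds $\omega\,y_k(\mathbf x_k,1)$ to $(\mathbf w,t)$, where
$$\omega=1+\epsilon^{\beta-1}K_{\epsilon b}(m)\le2/\epsilon\qquad(\omega=1\text{ if }b=0).$$
Let $\Phi_k$ be the conditional expectation of $\omega\,y_k\ell^*(\mathbf x_k)\mathbb 1\{y_km\le0\}$. An update increases $\|(\mathbf w,t)\|_2^2$ by at most $\omega^2\|(\mathbf x_k,1)\|_2^2$. By Cauchy–Schwarz,
$$\sum_k\mathbf E[\Phi_k]\le2\lambda WX\sqrt T/\epsilon.\tag{7}$$

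Suppose $b>0$, so that $\Phi_k=F(\infty)+\epsilon^{\beta-1}F(\epsilon b)$. Let $\tau=\rho b$ maximize $\mu_\tau$ among the scales (6). By (4) and Lemma 3.4(ii),
$$\epsilon^{\beta-1}S(\epsilon b)\ge\rho^{\beta-1}S(\tau)\ge\epsilon^\beta(\mu_\tau-2\zeta)/(3L).$$
Since $\epsilon^{\beta-1}K_{\epsilon b}(b)=1$, Lemmas 3.3 and 3.4(iii) give
$$\Phi_k\ge\frac{\epsilon^\beta}{6LJ}(\mu_\infty+J\mu_\tau)-10Q\eta-25\epsilon .$$
By Lemma 3.4(i), the conditional probability of a mistake is at most $\eta+(L+1)\epsilon+\mu_\infty+J\mu_\tau$. When $b=0$, the last two bounds hold with $\mu_\tau$ replaced by $0$. In either case, the mistake probability is at most
$$6LJ\epsilon^{-\beta}(\Phi_k+11Q\eta+26\epsilon).$$
Now use $\eta\le\kappa\Pr[y_k\ell^\circ(\mathbf x_k)<0]+\epsilon^2$, sum over the rounds, and apply (7). □

## 5. Statistical Query Lower Bounds

Our hard instances come from a triple $(Z,\xi,y)$ in which $Z$ and $\xi$ are independent real variables and $y$ usually equals $\mathrm{sign}(Z-\xi)$. Put $\varsigma^2=\mathbf E[Z^2]$. For a unit vector $\mathbf u\in\mathbb R^{d-1}$, let $\mathcal D_{\mathbf u}$ be the law of $((\mathbf x',\xi),y)$, where $\mathbf u\cdot\mathbf x'=Z/\varsigma$ and the projection of $\mathbf x'$ onto $\mathbf u^\perp$ is an independent standard Gaussian. The target is $\mathrm{sign}(\varsigma\,\mathbf u\cdot\mathbf x'-\xi)$.

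If $\xi\sim\mathcal N(0,1)$, $|Z|\le R$ and $\Pr[y\ne\mathrm{sign}(Z-\xi)]\le\epsilon$, then $\mathcal D_{\mathbf u}$ is an $(\epsilon,R)$-smoothed instance.

**Lemma 5.1** (Hidden Direction)**.** *Suppose that $Z$ is symmetric with a bounded, compactly supported density, and that*
$$\mathbf E[Z^j\mid\xi,y]=\mathbf E[Z^j]\qquad(j=1,2,3).\tag{8}$$
*Let $e_0=\mathbf E\big[\min_{y'}\Pr[y=y'\mid\xi]\big]$. For any algorithm as in Theorem 1.4, there are a vector $\mathbf u$ and valid query answers for which its error on $\mathcal D_{\mathbf u}$ is at least $e_0-o(1)$ with probability $1-o(1)$, as $d\to\infty$.*

*Proof.* Under the reference distribution $\mathcal D_0$, let $\mathbf x'$ be standard Gaussian and independent of $(\xi,y)$. Every hypothesis has error at least $e_0$ under $\mathcal D_0$. Let $\chi_{\mathbf u}=d\mathcal D_{\mathbf u}/d\mathcal D_0-1$. The quantity $B=\mathbf E_0[\chi_{\mathbf u}^2]$ does not depend on $d$. It is finite, being at most twice the supremum of the ratio of the density of $Z/\varsigma$ to the Gaussian density.

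Given $(\xi,y)$, condition (8) says that the Hermite expansion of $\chi_{\mathbf u}$ in $\mathbf u\cdot\mathbf x'$ starts at degree four. Hence $|\mathbf E_0[\chi_{\mathbf u}\chi_{\mathbf u'}]|\le B|\mathbf u\cdot\mathbf u'|^4$. Random sign vectors give a set $U$ of $\lfloor\exp((d-1)^{2c}/4)\rfloor$ unit vectors whose pairwise inner products are at most $(d-1)^{-1/2+c}$ in absolute value. With $\Delta=d^{-1+3c}$ and $d$ large, the pairwise correlations are at most $\Delta^2/2$.

Suppose that a query $\psi$ has $|\mathbf E_0[\psi\chi_{\mathbf u}]|>\Delta$ for $k$ members of $U$. Cauchy–Schwarz gives $k^2\Delta^2\le kB+k^2\Delta^2/2$, so $k\le2Bd^2$. Answer all queries according to $\mathcal D_0$, and append one query for the error of the output. For each random seed, these answers are valid for all but $2Bd^2(2^{d^c}+1)=o(|U|)$ members of $U$. Averaging over the seed proves the lemma. □

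The next lemma repairs small violations of (8) by adding a rare component with large values.

**Lemma 5.2** (Moment Repair)**.** *There is a universal $c_0>0$ with the following property. Let $\nu$ be a symmetric law, let $\xi$ have a symmetric density, and let $q\in(0,1]$. For each $\xi\ge0$, let $h_\xi:\mathbb R\to[0,1]$ have mean $\pi_\xi=\mathbf E_\nu[h_\xi]\le1/2$ and satisfy*
$$\big|\mathbf E_{z\sim\nu}[(h_\xi(z)-\pi_\xi)(z/R)^j]\big|\le c_0\,q\,\pi_\xi\qquad(j=1,2,3).\tag{9}$$
*Independently of $\xi$, draw $Z$ from $\nu$ with probability $1-q$ and uniformly from $[-R,R]$ otherwise. Then $y$ can be defined so that (8) holds, the law of $(Z,\xi,y)$ is invariant under negation, and for $\xi>0$,*

- *$\Pr[y=1\mid\xi]=\pi_\xi$;*
- *on the component $\nu$, the label is $1$ with probability $h_\xi(Z)$.*

*Proof.* Fix $\xi>0$. If $\pi_\xi=0$, set $y=-1$. Otherwise, let $P$ be the polynomial of degree at most three with
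$$\frac12\int_{-1}^1P(u)u^j\,du=-\frac{1-q}{q\pi_\xi}\,\mathbf E_\nu[(h_\xi-\pi_\xi)(z/R)^j]\qquad(j=0,1,2,3).$$
This is a fixed invertible linear system whose right-hand sides have absolute value at most $c_0$. So $|P|\le1$ on $[-1,1]$ if $c_0$ is small. On the uniform component, set $y=1$ with probability $\pi_\xi(1+P(Z/R))\in[0,1]$. Then $\mathbf E[(\mathbb 1\{y=1\}-\pi_\xi)Z^j\mid\xi]=0$ for $j=0,\dots,3$. This gives $\Pr[y=1\mid\xi]=\pi_\xi$ and (8). Define the labels for $\xi<0$ by negation. □

### 5.1. Proof of Theorem 1.4

**Part (i).** We arrange that, at every scale, the true signal is cancelled by corruptions on much rarer examples with larger $|Z|$. Let $\xi\sim\mathcal N(0,1)$ and $R=1$. For small $\theta>0$, put
$$\alpha=\frac1{\sqrt{\ln(1/\theta)}},\quad\Lambda=(4/3)^{1/\alpha},\quad H=\theta^{2/3},\quad H'=2^{-1/\alpha}H,\quad q=\theta^{7/6}.$$
Then $\theta<H'$ and $\Lambda H'<H$. Let $\nu$ have density proportional to $|z|^{-2-\alpha}$ on $\theta\le|z|\le H$. It satisfies $\Pr_\nu[|z|>u]\le(\theta/u)^{1+\alpha}$ for $u\ge\theta$.

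For $\xi>H'$, let $h_\xi=0$. For $0\le\xi\le H'$, put $u=\max\{\xi,\theta\}$ and
$$h_\xi(z)=\mathbb 1\{u\le z\le\Lambda u\}+c_\xi\mathbb 1\{z<-\Lambda u\},$$
where
$$c_\xi=\frac{u^{-\alpha}-(\Lambda u)^{-\alpha}}{(\Lambda u)^{-\alpha}-H^{-\alpha}}=\frac{1/4}{3/4-(u/H)^\alpha}\le1 .$$
This choice makes $\mathbf E_\nu[z\,h_\xi(z)]=0$, and symmetry gives $\pi_\xi\le1/2$. The left side of (9) vanishes for $j=1$ and is at most $2\pi_\xi H^2$ for $j=2,3$. Since $H^2/q=\theta^{1/6}$, Lemma 5.2 applies for small $\theta$.

We now bound the noise. On the component $\nu$ with $0\le\xi\le H'$, a label can be wrong only if $|Z|>\Lambda u$. With $\xi>H'$, it can be wrong only if $Z>\xi$. The density of $|\xi|$ is at most $1$, so for small $\theta$,
$$\begin{aligned}\Pr[y\ne\mathrm{sign}(Z-\xi)]&\le q+\int_0^{\infty}\Big(\frac{\theta}{\Lambda\max\{\xi,\theta\}}\Big)^{1+\alpha}d\xi+\int_{H'}^\infty\Big(\frac\theta\xi\Big)^{1+\alpha}d\xi\\&\le q+\frac{2\theta}\alpha\Big((3/4)^{1/\alpha}+e^{-1/(3\alpha)}\Big)\ \le\ \theta e^{-1/(4\alpha)}.\end{aligned}$$
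Choose $\theta$ so that the last expression equals $\epsilon$.

For $0\le\xi\le\theta$ we have $\pi_\xi\ge(1-1/\Lambda)/2\ge1/3$. Hence $e_0\ge\frac13\Pr[|\xi|\le\theta]\ge\theta/4$. By Lemma 5.1, the algorithm's error is at least
$$\frac\theta5=\frac\epsilon5\exp\Big(\tfrac14\sqrt{\ln(1/\theta)}\Big)\ge\epsilon\exp\Big(\tfrac15\sqrt{\ln(1/\epsilon)}\Big).$$
The last step holds for small $\epsilon$ because $\ln(1/\theta)/\ln(1/\epsilon)\to1$.

**Part (ii).** For $\theta\le1/2$, let $\nu$ be uniform on $\theta\le|z|\le\theta(1+1/R)$. Set $h_\xi=\mathbb 1\{z>0\}$ for $0\le\xi<\theta$, and $h_\xi=0$ for $\xi\ge\theta$. In the first case $\pi_\xi=1/2$ and the left side of (9) is at most $\theta/R$. In the second case it is zero. So Lemma 5.2 applies with $q=2\theta/(c_0R)$, provided that $q\le1$.

With $\xi\sim\mathcal N(0,1)$, the noise is at most $q+\theta/R$, while $e_0=\frac12\Pr[|\xi|<\theta]\ge\theta/4$. Take $\theta$ to be a sufficiently small constant multiple of $R\epsilon$ and apply Lemma 5.1.

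**Part (iii).** Use the construction of part (ii) with $R=1$, but let $\xi$ be uniform on $[-\theta,\theta]\cup\{1\le|\xi|\le2-\theta\}$. Its density is at most $1/2$. Almost surely, a wrong label requires both $|\xi|<\theta$ and the component of weight $q$. So the noise is at most $q\theta=2\theta^2/c_0$, while $e_0=\theta/2$. Take $\theta=\sqrt{c_0\epsilon/2}$ and apply Lemma 5.1. □
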